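\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\unif}{\mathrm{unif}}

\title{Passes and Memory for the Greedy Decision Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the memory needed to build the greedy (CART) decision tree of a dataset that is read sequentially.
For $N$ examples, $M$ binary variables, a fixed depth $D$ and $p\le D$ passes, the answer is $\min\{NM,M^{\lceil D/p\rceil}\}$ bits, up to a factor $O(\log N)$.
Thus one must either store the data or pay for a table of all combinations of $\lceil D/p\rceil$ variables.
In particular, the usual schedule of one pass per level is optimal when the memory is nearly linear in $M$.
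The lower bound covers the Gini index, the entropy and the classification error. It applies even if the algorithm only has to match the predictions of the tree on all but a small constant fraction of the examples.
It holds for shuffled data with two labels, and for i.i.d.\ data with three labels.
When at most $B$ variables are nearly tied at each node, an elimination step replaces $M^{\lceil D/p\rceil}$ by $B^{\lceil D/p\rceil}$, and this term is also necessary.
\end{abstract}

\section{Introduction}

Decision trees are routinely trained on logs and databases that do not fit in memory. The cost of training is then dominated by the number of times the data are read. The classical systems \cite{SLIQ,RF,PLANET} grow the greedy tree of \cite{CART} breadth first, and read the data once for each level.

Two lines of work try to obtain the same tree with fewer readings. {\sc Boat} \cite{BOAT} guesses several levels from a subsample, checks the guess on the whole dataset, and scans again if the check fails. Hoeffding trees \cite{DH,RPDJ} use one pass over random examples, and fix a split when a confidence bound separates it from its competitors. The same principle identifies greedy trees under bandit feedback \cite{FAUC}. All these savings rely on a gap between the best variable and the others. This leaves a basic question: without a gap, can passes be saved at all, and at what price in memory? We formalize it in Algorithm~\ref{problem}.

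An example is a pair $(x,y)\in\{0,1\}^M\times\{0,\dots,K-1\}$, where the number of labels $K$ is a constant. A node $c$ is a conjunction of conditions $x_i=0$ or $x_i=1$. The vector $n_c$ counts the examples of each label that satisfy $c$. With $|v|=\sum_y v_y$ and $\Phi(0)=0$, the impurity $\Phi$ is the Gini index, the entropy or the classification error:
\[
\Phi(v)=|v|-\sum_y \frac{v_y^2}{|v|},\qquad
\Phi(v)=\sum_y v_y\ln\frac{|v|}{v_y},\qquad
\Phi(v)=|v|-\max_y v_y .
\]
The gain of variable $i$ at node $c$ is
\[
\Gamma(c,i)=\Phi(n_c)-\Phi(n_{c,\,x_i=0})-\Phi(n_{c,\,x_i=1}).
\]
The \emph{greedy tree} splits each node of depth less than $D$ on the first variable of largest gain, provided this gain exceeds $\Delta N$. Each leaf predicts its majority label. The threshold $\Delta$ is $0$ unless stated otherwise.

\begin{algorithm}[ht]
\caption{The greedy decision tree problem}\label{problem}
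\begin{algorithmic}
\FOR{each of $p$ passes}
\FOR{each of the $N$ examples, in the order of the stream}
\STATE The algorithm reads the example and updates a memory of $S$ bits
\ENDFOR
\ENDFOR
\STATE The algorithm outputs a classifier $h$ from its memory
\end{algorithmic}
\end{algorithm}

The algorithm has unlimited time, knows its position in the stream, and has free access to a random string. It \emph{$\nu$-reproduces} the greedy tree if, with probability at least $2/3$, $h$ disagrees with the tree on at most $\nu N$ of the examples. A stream is \emph{shuffled} if it is an arbitrary dataset in uniformly random order. It is \emph{i.i.d.} if the examples are drawn independently from an arbitrary unknown distribution. In both cases the target is the greedy tree of the $N$ examples. A lower bound for i.i.d.\ streams also holds for shuffled streams, and hence for arbitrary orders.

\section{Our contribution}

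Throughout the paper, $1\le p\le D$ and $k=\lceil D/p\rceil$. There are two elementary solutions. One stores the dataset in $O(NM)$ bits. The other tabulates all sets of $k$ variables and grows $k$ levels per pass (Theorem~1). Our main result is that the better of the two is optimal, for shuffled streams (Theorem~2) and for i.i.d.\ streams (Theorem~3). Theorem~4 then quantifies what a gap assumption buys.

Recent work on trees in streams gives algorithms and lower bounds for a single split \cite{PTV,TV,Tatti}. A single split on binary variables needs only $O(M\log N)$ bits, so such bounds cannot show the cost of depth. We know of no earlier lower bound that excluded building every greedy tree of fixed depth from a shuffled stream in two passes, with memory nearly linear in $M$.

The closest technique is the hidden pointer chasing of Assadi, Chen and Khanna \cite{ACK}. They replace each pointer of a pointer chasing problem \cite{NW,GM} by a set intersection instance, and obtain nearly quadratic bounds for graph streams in adversarial order. We use their idea, and Lemma~1 is a variant of their bound on set intersection, proved with the method of \cite{BJKS}. We treat a random order as a random allocation of the input to players, as in \cite{CCM}.

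Three further ingredients are needed. First, $k-1$ consecutive splits of the tree jointly spell one pointer, which gives the exact exponent $k$. Second, each split is hidden among many examples in such a way that any suitably placed pair of them carries a hard instance. This removes the need to control the order. Third, for i.i.d.\ data we set the frequency of these examples at the coupon collector threshold, and use a third label to cancel the effect of sampling noise on the gains.

\section{The hidden splits}

This section builds the hard instances, without reference to labels or impurities. All proofs are in the appendix.

\subsection{A small example}

Suppose that most examples have label $0$ and $x=0$, and that the examples of label $1$ are those of Table~\ref{toy}. Say that variable $i$ \emph{removes} the examples with $x_i=1$. The best variable is the one that removes the most examples, and the tree continues on the side $x_i=0$.

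\begin{table}[ht]
\centering
\caption{The examples of label $1$.}\label{toy}
\begin{tabular}{c|cc|cc|c}
 & $x_1$ & $x_2$ & $x_3$ & $x_4$ & copies\\ \hline
ballast & 1&1&0&0&4\\
ballast & 0&0&1&1&2\\ \hline
$e_0$ & 1&0&0&0&1\\
$e_1$ & 0&1&1&0&1\\
$e_2$ & 1&0&0&1&1
\end{tabular}
\end{table}

The ballast forces the first split into $\{x_1,x_2\}$ and the second into $\{x_3,x_4\}$. At the root, $e_1$ and $e_2$ cancel out, and $e_0$ decides for $x_1$. This removes $e_2$, so $e_1$ decides for $x_3$. If $e_0$ were $(0,1,0,0)$, the splits would be $x_2$ and $x_4$. An algorithm that reads $e_1$ and $e_2$ before $e_0$ does not know which of them will matter.

We now enlarge this example. There will be about $M^{k-1}$ candidates in place of $e_1,e_2$, and each will cost about $M$ bits to evaluate.

\subsection{Hiding one variable}

Let $\lambda,w,m$ be positive integers, with $w$ even and $m$ a multiple of $w$. A \emph{matrix} will always mean the following random binary array, with $\lambda$ upper rows, $\lambda$ lower rows, and columns $0,\dots,m-1$.
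\begin{itemize}
\item A uniformly random \emph{special} column $J$ contains only ones. The \emph{value} of the matrix is $J\bmod w$.
\item Every other column independently picks a uniform upper row and a uniform lower row, called its \emph{owners}. A fair coin selects one owner, which receives a fair bit. The other owner receives $0$. All remaining entries are $1$.
\end{itemize}
Thus every column except $J$ has one or two zeros.

Fix any upper row and any lower row, and call them \emph{private}. Let $\mathcal J$ consist of $J$ and the columns whose two owners are the private rows. The \emph{public part} of the matrix is the set $\mathcal J$, together with the contents of the columns outside $\mathcal J$. It determines all rows except the private ones. Since the special column has no owners, it is hidden in $\mathcal J$ whichever pair of rows we fix.

\paragraph{Lemma 1:} \emph{Draw $W$ independent matrices with values $v_1,\dots,v_W$, and let $Z$ be their public parts. Alice knows $Z$ and the upper private rows. Bob knows $Z$ and the lower private rows. If a deterministic protocol has a transcript $\Pi$ of $C$ bits on every input, then}
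\[
\sum_{a=1}^W \E\,\TV\big(\law(v_a\mid Z,\Pi),\unif\big)\le 8\lambda\sqrt{\frac{CW}{m}}+W\lambda\sqrt{\frac wm}.
\]

Here $\TV$ is the total variation distance. When $C$ is much smaller than $Wm$, a typical value remains nearly uniform.

\subsection{Chaining the hidden variables}

Put $g=k-1$, so that $pg+1\le D$, and assume $mD\le M$. Each level $t\in\{1,\dots,D\}$ has its own group $V_t$ of $m$ variables, numbered $0,\dots,m-1$. The first $D-pg-1$ levels are \emph{idle}. The next levels form \emph{blocks} $1,\dots,p$ of $g$ levels each. Level $D$ alone is block $p+1$.

An \emph{address} is an element of $\mathbb Z_w^g$, and there are $W=w^g$ addresses. If $g=0$, there is one address and blocks $1,\dots,p$ are empty. Each level of a block $b\ge2$ carries one matrix for each address. Each level of block $1$ carries a single matrix, with address $a_0=0$. All matrices are independent.

Let $f_b(a)$ list the values of the matrices of block $b$ with address $a$, and put
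\[
a_b=f_b(a_{b-1}),\qquad b=1,\dots,p+1.
\]
The matrices of block $b$ with address $a_{b-1}$ are \emph{active}. The \emph{secret bit} is $a_{p+1}\bmod 2$.

We use three kinds of vectors in $\{0,1\}^M$. Unspecified variables equal $0$.
\begin{itemize}
\item \emph{Rows.} A row of a matrix of level $t$, block $b$ and address $a$ is written on $V_t$. If $b\ge2$, then in the $\ell$-th group of block $b-1$ we set $x_j=1$ exactly when $j\bmod w$ differs from the $\ell$-th coordinate of $a$.
\item \emph{Probes.} For $e\in\{0,1\}$, the probe $z_e$ has $x_j=1$ for the $j\in V_D$ with $j\bmod 2\ne e$.
\item \emph{Ballast.} For $t\le D$, the vector $\mathbf 1_t$ has ones on $V_t$. We also write $\mathbf 1_{D+1}=0$.
\end{itemize}
The \emph{intended variable} $i_t\in V_t$ is the special column of the active matrix of level $t$. At an idle level all variables of $V_t$ coincide, and $i_t$ is the first one. The \emph{intended node} is $c_t=\{x_{i_1}=\dots=x_{i_{t-1}}=0\}$. Both probes lie in $c_D$, and $z_0$ lies in $c_{D+1}$ if and only if the secret bit is $0$.

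\paragraph{Lemma 2:} \emph{Let $t$ be the $\ell$-th level of block $b$. The rows that $j\in V_t$ removes from $c_t$ are:}
\begin{itemize}
\item[(a)] \emph{all rows of the active matrix of level $t$ if $j=i_t$, and all but one or two of them otherwise;}
\item[(b)] \emph{if $b\le p$, the rows of block $b+1$ whose address agrees with $a_b$ on the first $\ell-1$ coordinates, and differs from $j\bmod w$ on the $\ell$-th.}
\end{itemize}
\emph{The number of rows in (b) depends neither on $j$ nor on the matrices.}

\subsection{Analysis of the chain}

A \emph{name} is either the identity of a row, or a probe or ballast vector. Each name has a label fixed in advance. A \emph{schedule} is a sequence of $N$ names. The schedule and the matrices together determine a stream.

Cut the $N$ positions into $H=2(p+1)$ consecutive segments whose lengths differ by at most one. Call them, in reading order,
\[
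T_{p+1}^+,\ T_{p+1}^-,\ T_p^+,\ T_p^-,\ \dots,\ T_1^+,\ T_1^- .
\]
A matrix of block $b$ is \emph{well placed} if one of its upper rows occurs nowhere outside $T_b^+$, and one of its lower rows occurs nowhere outside $T_b^-$.

\paragraph{Lemma 3:} \emph{Suppose that the schedule is independent of the matrices, that each matrix is well placed with probability at least $1-1/(100D)$, and that $m\ge(100D\lambda)^2w$. Any $p$-pass algorithm that outputs the secret bit with probability at least $3/5$ has}
\[
S\ge \frac{Wm}{(200\lambda D^2)^2}.
\]

The blocks are read in reverse order, so each pass advances along the chain by one block only. It remains to choose labels and frequencies that make the greedy tree follow the intended variables.

\section{The greedy tree}

We begin with the upper bound. {\sc Look-Ahead} (Algorithm~\ref{look}) takes a set $\mathcal V_c$ of candidate variables for each node $c$. For now, $\mathcal V_c$ contains all variables. The case $k=1$ is the classical level-wise method.

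\begin{algorithm}[ht]
\caption{{\sc Look-Ahead}}\label{look}
\begin{algorithmic}[1]
\STATE The root is the only open node
\FOR{each of $p$ passes}
\STATE List the nodes of depth at most $D$ that lie at most $k$ candidate splits below an open node
\STATE Read the stream and compute $n_c$ for each listed node $c$
\STATE Grow up to $k$ levels below each open node, using the greedy rule on the candidates
\STATE The nodes created $k$ levels below, if their depth is less than $D$, become the open nodes
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theorem 1:} \emph{In any order, a greedy tree with $s\le 2^D$ leaves can be computed exactly in $p$ passes with}
\[
S=O\big(\min\{NM,\ s\,(2M)^k\log (2N)\}\big).
\]

The next theorem matches this bound on shuffled streams. The depth need not be constant.

\paragraph{Theorem 2:} \emph{There is an absolute constant $C_0$ with the following property. Let $K=2$, $0\le\Delta\le 1/(20D^2)$, and $M,N\ge(2D)^{C_0k}$. For each of the three impurities, any $p$-pass algorithm that $\frac1{25D^2}$-reproduces the greedy tree on shuffled streams has}
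\[
S\ge (2D)^{-C_0k}\min\{NM,\ M^k\}.
\]
\emph{This holds even for datasets whose greedy tree has $D+1$ leaves.}

\medskip
For instance, take $N=M$ and $D=\lfloor M^{\xi}\rfloor$ with a small $\xi>0$. On these datasets, $D$ passes require only $M^{1+O(\xi)}$ bits. Saving a single pass requires $M^{2-O(\xi)}$ bits, which is nearly the size of the dataset.

The proof of Theorem~2 uses counts that cancel exactly, as those of $e_1$ and $e_2$ do in Table~\ref{toy}. Independent sampling destroys exact cancellations, so one could hope that i.i.d.\ data are easier. With three labels they are not.

\paragraph{Theorem 3:} \emph{Let $K=3$. For each $D$ there are $\nu,c_0>0$ such that, for all $p\le D$, all $M,N\ge1/c_0$ and each of the three impurities, any $p$-pass algorithm that $\nu$-reproduces the greedy tree on i.i.d.\ streams has}
\[
S\ge c_0\min\{NM,\ M^k\}.
\]

Fix $D$ and an integer $j\ge1$, and let $N=M^j$. Theorems~1 and~3 show that with $M^{j+o(1)}$ bits the optimal number of passes is exactly $\lceil D/j\rceil$.

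We now turn to gaps. Let $0<\Delta\le1$. A variable $i$ \emph{contends} at node $c$ if
\[
\Gamma(c,i)\ge\max\{\max_j\Gamma(c,j),\ \Delta N\}-\Delta N/2 .
\]
A dataset has \emph{width} at most $B\ge1$ if at most $B$ variables contend at each node of depth less than $D$ that is reached from the root by splitting on contenders. Width $1$ is a gap assumption.

As in \cite{BOAT}, we store a subsample, here the first $N_0$ examples. As in \cite{DH,FAUC}, we use a confidence bound to discard variables node by node. Let $\hat\Gamma$ be the gain on the subsample, multiplied by $N/N_0$. We run {\sc Look-Ahead} with
\begin{equation}\label{elim}
\mathcal V_c=\Big\{i:\ \hat\Gamma(c,i)\ge\max\{\max_j\hat\Gamma(c,j),\ \Delta N\}-\Delta N/4\Big\}.
\end{equation}
The stored examples initialize the counters of the first pass, so no extra pass is needed.

\paragraph{Theorem 4:} \emph{For a suitable $N_0=O(D\Delta^{-2}\log^2(2/\Delta)\log(2M))$, this algorithm computes the greedy tree of any shuffled stream of width at most $B$, with probability at least $2/3$, in $p$ passes and}
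\[
S=O\big(MN_0+s\,(2B)^k\log(2MN)\big).
\]
\emph{Conversely, if $K=2$, $\Delta\le1/(20D^2)$, $B\le M$ and $B,N\ge(2D)^{C_0k}$, then any $p$-pass algorithm with this guarantee has $S\ge(2D)^{-C_0k}\min\{NB,B^k\}$.}

\medskip
{\bf Remark 1:} The proof of Lemma~3 allows the state written after a segment to depend on all previously written states. The lower bounds therefore apply to distributed training as well, with $2(p+1)$ machines that each broadcast $S$ bits in each of $p$ rounds.

{\bf Remark 2:} The lower bounds concern agreement with the greedy tree, which is the type of guarantee sought in \cite{BOAT,DH}. They do not say that an equally accurate tree is hard to find.

\section{Conclusion}

For fixed depth, the memory needed to reproduce the greedy tree in $p$ passes is $\min\{NM,M^{\lceil D/p\rceil}\}$, up to the length of a counter. Neither a random order nor a small tolerance on the predictions lowers this cost. Sampling methods save passes when few variables are nearly tied, and their cost must grow as the $\lceil D/p\rceil$-th power of that number.

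One case is not settled here: i.i.d.\ streams with exactly two labels. Theorem~2 covers two labels for shuffled streams only, and the proof of Theorem~3 needs a third label.

\section{Appendix}

\subsection{Notations}

\begin{center}
\begin{tabular}{ll}\hline
notation & description\\ \hline
$N,M,K$ & numbers of examples, variables and labels\\
$D,p,S$ & depth, number of passes, memory in bits\\
$k,g$ & $k=\lceil D/p\rceil$ and $g=k-1$\\
$\Phi,\Gamma$ & impurity and gain\\
$2\lambda,m,w$ & numbers of rows, columns and possible values of a matrix\\
$W$ & number of addresses, $W=w^g$\\
$V_t,i_t,c_t$ & group, intended variable and intended node of level $t$\\
$T_b^+,T_b^-$ & segments of block $b$, out of $H=2(p+1)\le4D$ segments\\ \hline
\end{tabular}
\end{center}

\subsection{Lemma 1}

We use the Hellinger distance $\mathsf h$, defined by $\mathsf h^2(Q,Q')=1-\sum_\pi\sqrt{Q(\pi)Q'(\pi)}$, and three standard facts (see \cite{BJKS}). It is a metric. It satisfies $\TV\le\sqrt2\,\mathsf h$. If a fair bit decides whether $\Pi$ is drawn from $Q$ or $Q'$, then the mutual information between the bit and $\Pi$ is at least $\mathsf h^2(Q,Q')$ bits.

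\begin{proof}
Condition on $Z$, and put $m_a=|\mathcal J_a|$. The matrices remain independent. By symmetry, $J_a$ is uniform on $\mathcal J_a$. Given $J_a$, each other column of $\mathcal J_a$ has an independent fair coin and an independent fair bit. Below, coins and bits refer to these columns.

For distinct $j,j'\in\mathcal J_a$, let $I_a(j,j')$ be the mutual information between $\Pi$ and the bit of column $j'$ of matrix $a$, conditional on all coins, on the other special columns, and on the event $J_a=j$. Put
\[
I_a=\frac1{m_a}\sum_{j\ne j'}I_a(j,j').
\]
Given the coins and special columns, the bits are independent. The informations that $\Pi$ carries about them therefore sum to at most its entropy, and $\sum_aI_a\le C$.

Let $\mathcal L_j$ be the law of $\Pi$ given $J_a=j$. Let $\mathcal L_{jj'}$ be its law when both columns $j$ and $j'$ of matrix $a$ are filled with ones, and everything else is drawn as usual. Note that $\mathcal L_{jj'}=\mathcal L_{j'j}$. We claim that
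\begin{equation}\label{cut}
\TV(\mathcal L_j,\mathcal L_{jj'})\le4\sqrt{I_a(j,j')}.
\end{equation}

Fix all special columns, with $J_a=j$, and all coins except that of column $j'$ of matrix $a$. Let $Q_{xy}$ be the law of $\Pi$ when the private entries of this column are $(x,y)$. The other entries of Alice are independent of those of Bob, and the inputs that produce a given transcript form a rectangle. Hence $Q_{xy}(\pi)$ is a product of a function of $(x,\pi)$ and a function of $(y,\pi)$. This gives $\mathsf h(Q_{00},Q_{11})=\mathsf h(Q_{10},Q_{01})$.

Put $h_1=\mathsf h(Q_{00},Q_{10})$ and $h_2=\mathsf h(Q_{00},Q_{01})$. By the triangle inequality, the Hellinger distances from $Q_{00},Q_{10},Q_{01}$ to $Q_{11}$ are at most $h_1+h_2$, $2h_1+h_2$ and $h_1+2h_2$. So
\[
\TV\big(\tfrac12Q_{00}+\tfrac14Q_{10}+\tfrac14Q_{01},\,Q_{11}\big)\le\tfrac{5\sqrt2}{4}(h_1+h_2)\le4\sqrt{(h_1^2+h_2^2)/2}.
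\]
The information about the bit of the column, given its coin, is at least $(h_1^2+h_2^2)/2$. Averaging over what was fixed and applying Jensen's inequality proves (\ref{cut}).

Still conditionally on $Z$, we pass from $\mathcal L_j$ to $\mathcal L_{j'}$ through $\mathcal L_{jj'}$ and obtain
\[
\E\,\TV\big(\law(J_a\mid\Pi),\unif(\mathcal J_a)\big)
\le\frac1{m_a^2}\sum_{j\ne j'}\TV(\mathcal L_j,\mathcal L_{j'})
\le\frac8{m_a^2}\sum_{j\ne j'}\sqrt{I_a(j,j')}\le8\sqrt{\frac{I_a}{m_a}}.
\]
Let $\rho=\lambda^{-2}$. The variable $m_a-1$ is binomial with parameters $m-1$ and $\rho$, so $\E[1/m_a]\le1/(\rho m)$. By the Cauchy--Schwarz inequality, the sum over $a$ of these bounds has expectation at most $8\lambda\sqrt{CW/m}$.

It remains to compare $\law(v_a\mid Z)=\law(v_a\mid\mathcal J_a)$ with the uniform law. Let $\mathcal B$ be the law of a set that contains each column independently with probability $\rho$. Given $v_a=v$, the density of $\mathcal J_a$ with respect to $\mathcal B$ is the number of its elements congruent to $v$, divided by $\rho m/w$. Under $\mathcal B$ this density has variance at most $w/(\rho m)$. Thus $\law(\mathcal J_a\mid v_a=v)$ is within $\frac12\lambda\sqrt{w/m}$ of $\mathcal B$ for every $v$, and so is $\law(\mathcal J_a)$. Consequently
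\[
\E\,\TV\big(\law(v_a\mid\mathcal J_a),\unif\big)=\E\,\TV\big(\law(\mathcal J_a\mid v_a),\law(\mathcal J_a)\big)\le\lambda\sqrt{w/m}.
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Lemma 2}

\begin{proof}
Only rows of level $t$ and rows of block $b+1$ can have a one on $V_t$.

A row of level $t$ with address $a$ survives the intended splits of block $b-1$ exactly when $a=a_{b-1}$. No other earlier split removes it. So the rows of level $t$ in $c_t$ are those of the active matrix, which gives (a).

In the same way, a row of block $b+1$ lies in $c_t$ exactly when its address agrees with $a_b$ on the first $\ell-1$ coordinates. This gives (b). There are $(w-1)w^{g-\ell}$ addresses in (b), and all addresses carry the same number of rows.
\end{proof}

\subsection{Lemma 3}

\begin{proof}
In each well placed matrix, take as private rows the first upper row and the first lower row that witness the definition. Let $Z$ consist of the schedule, the random string of the algorithm, the public parts of the well placed matrices, and the full contents of the other matrices. Let $X_b$ be the private rows of block $b$.

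Given $Z$, the variables $X_1,\dots,X_{p+1}$ are independent. Segment $T_b^+$ is determined by the upper private rows of block $b$, and $T_b^-$ by its lower private rows.

The transcript is the list of memory states at the ends of the segments. It has $C=2p(p+1)S\le4D^2S$ bits. Let $\Pi_1$ be empty, and let $\Pi_{p+2}$ be the whole transcript. For $2\le b\le p+1$, let $\Pi_b$ be the transcript up to the end of $T_b^-$ in pass $b-1$.

Given $Z$, each recorded state is a function of the previous state and of a single $X_b$. The inputs consistent with a partial transcript therefore form a product set. Moreover, the segments of block $b$ are not read between the end of $\Pi_b$ and the end of $\Pi_{b+1}$. This yields two facts.
\begin{itemize}
\item[(F1)] Given $(Z,\Pi_b)$, the variables $X_1,\dots,X_{p+1}$ are independent.
\item[(F2)] $\law(X_b\mid Z,\Pi_{b+1})=\law(X_b\mid Z,\Pi_b)$.
\end{itemize}
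Define
\[
d_b(a)=\TV\big(\law(f_b(a)\mid Z,\Pi_b),\unif\big),\qquad
\delta=\frac1{100D}+\lambda\sqrt{\frac wm}+8\lambda\sqrt{\frac{C}{Wm}},
\]
and let $g_b$ be the number of levels of block $b$.

\emph{A typical address.} We claim that, for $b\ge2$,
\begin{equation}\label{typical}
\frac1W\sum_a\E\,d_b(a)\le g_b\delta .
\end{equation}
The distance of a random vector from uniform is at most the sum, over its coordinates, of the expected distance of that coordinate from uniform given the previous ones. By convexity, further conditioning can only increase these expected distances. For the coordinate of level $t$, we may thus condition on all matrices except the well placed matrices of level $t$.

Once these matrices, the schedule and the random string are fixed, $\Pi_b$ is the transcript of a protocol as in Lemma~1, on at most $W$ matrices. Alice simulates $T_b^+$, and Bob simulates the other segments. Lemma~1 bounds the contribution of the well placed matrices by the last two terms of $\delta$. The other matrices form an expected fraction at most $1/(100D)$. This proves (\ref{typical}). The same argument, with one address and an empty transcript, gives $\E\,d_1(a_0)\le g_1\delta$.

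\emph{The active address.} Let $2\le b\le p+2$. Given $Z$, the address $a_{b-2}$ is a function of $X_1,\dots,X_{b-2}$. By (F1) and (F2),
\begin{equation}\label{active}
\TV\big(\law(a_{b-1}\mid Z,\Pi_b,a_{b-2}),\unif\big)=d_{b-1}(a_{b-2}).
\end{equation}
For $b\le p+1$, the function $d_b$ takes values in $[0,1]$ and is determined by $(Z,\Pi_b)$. Hence (\ref{typical}) and (\ref{active}) give
\[
\E\,d_b(a_{b-1})\le g_b\delta+\E\,d_{b-1}(a_{b-2}).
\]
Since $\sum_bg_b\le D$, induction gives $\E\,d_{p+1}(a_p)\le D\delta$.

\emph{The output.} The output is a function of $(Z,\Pi_{p+2})$, and $w$ is even. By (\ref{active}) with $b=p+2$, it equals the secret bit with probability at most $1/2+D\delta$. Success with probability $3/5$ therefore requires
\[
\frac1{10}\le D\delta\le\frac2{100}+16\lambda D^2\sqrt{\frac S{Wm}},
\]
which is the claimed bound.
\end{proof}

\subsection{Theorem 1}

\begin{proof}
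Storing the data takes $O(NM)$ bits. In {\sc Look-Ahead}, at most $s$ nodes are open, and at most $2(2M)^k$ nodes are listed for each of them. Their counts determine all gains and labels in the next $k$ levels. Since $pk\ge D$, the tree is complete after $p$ passes.
\end{proof}

\subsection{Theorem 2}

\begin{proof}
\emph{Parameters.} Put $\lambda=\lceil8D\ln(200D)\rceil$ and $q=\lfloor N/(12D^2)\rfloor$. Let $w$ be the largest even integer such that
\begin{equation}\label{param}
D(100D\lambda)^2w\le M\qquad\text{and}\qquad 2\lambda Dw^g\le q,
\end{equation}
and let $m=w\lfloor M/(Dw)\rfloor$. If $C_0$ is large enough, $w=2$ satisfies (\ref{param}). Then $q\ge N/(24D^2)$, $m\ge(100D\lambda)^2w$ and $m\ge M/(2D)$. Since $2w$ violates (\ref{param}),
\begin{equation}\label{size}
W\ge2^{-g}\min\Big\{\Big(\frac M{D(100D\lambda)^2}\Big)^g,\ \frac q{2\lambda D}\Big\}.
\end{equation}

\emph{The dataset.} The examples of label $1$ are one copy of each row, $q$ copies of each probe, and $3q(D-t+1)$ copies of $\mathbf 1_t$ for each $t\le D$. There are at most $2\lambda DW\le q$ rows. Hence at most $6qD^2\le N/2$ examples have label $1$. All other examples have label $0$ and $x=0$.

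\emph{The tree.} Suppose that the tree has reached $c_t$, with counts $(v_0,v_1)$. Then $v_1\le v_0$. A variable that removes $r$ examples has gain $\Phi(v_0,v_1)-\Phi(v_0,v_1-r)$. For each of the three impurities, the slope of $\Phi(v_0,\cdot)$ on $[0,v_0]$ is at least $1/2$. So the gain is strictly increasing in $r$, and is at least $r/2$.

A variable of $V_t$ removes at least $3q(D-t+1)$ examples. A variable of a later group removes at most $3q(D-t)+2q$, and any other variable removes at most $q$. Within $V_t$, all variables remove the same number of ballast examples and probes. By Lemma~2, the tree therefore chooses $i_t$. Its gain is at least $3q/2>\Delta N$, and the removed side is pure, so it is a leaf.

By induction, the tree splits on $i_1,\dots,i_D$ and has $D+1$ leaves. It predicts $0$ on $c_{D+1}$ and $1$ elsewhere. Its prediction on $z_0$ is thus the secret bit. Since $z_0$ has $q>N/(25D^2)$ copies, an algorithm that reproduces the tree finds the secret bit with probability at least $2/3$.

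\emph{The order.} The schedule is a random permutation of a fixed multiset of names, so it is independent of the matrices. Each segment has length at least $N/(8D)$. A matrix therefore fails to be well placed with probability at most
\[
2\Big(1-\frac1{8D}\Big)^\lambda\le\frac1{100D}.
\]
Lemma~3 applies. With (\ref{size}) and $m\ge M/(2D)$, it gives $S\ge(2D)^{-C_0k}\min\{NM,M^{g+1}\}$ for a large enough absolute constant $C_0$.
\end{proof}

\subsection{Theorem 3}

\begin{proof}
We choose constants in the order $\lambda,\mu,\kappa,A,\theta,\varepsilon$. Each depends only on $D$, $p$, the impurity and the earlier constants. We then take $M$ and $N$ large. For a given $D$ there are finitely many choices of $p$ and of the impurity, so the final constants can be taken to depend on $D$ alone. Put
\[
\lambda=(300D)^{2H},\qquad\mu=\ln(200\lambda D).
\]

\emph{Labels.} Rows of odd blocks have label $1$, and rows of even blocks have label $2$. Let $y_t$ be the label of the rows of level $t$, with $y_t=1$ at idle levels, and put $\bar y_t=3-y_t$. The probes have label $\bar y_D$. In Lemma~2, the rows in (a) have label $y_t$ and the rows in (b) have label $\bar y_t$.

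\emph{Target proportions.} Each impurity is continuous, symmetric and homogeneous of degree one. It is smooth near $r=(3,1,1)$, and
\[
\gamma:=\partial_1\Phi(r)-\partial_0\Phi(r)=\partial_2\Phi(r)-\partial_0\Phi(r)>0 .
\]
Indeed, $\gamma$ equals $4/5$, $\ln3$ and $1$ in the three cases. Let $\sigma_t$ exchange coordinates $0$ and $y_t$. For a small $\kappa>0$, define backwards
\[
L_{D+1}=R_D=r,\qquad L_t=\kappa^t\sigma_tR_t,\qquad R_{t-1}=R_t+L_t\qquad(t=D,\dots,1).
\]
The vector $L_t$ will describe the examples removed at level $t$, and $R_t$ those that remain. We have $R_t=r+O(\kappa)$, and every coordinate of every $L_t$ is at least $\kappa^D$.

By symmetry and homogeneity, $\nabla\Phi(L_t)=\sigma_t\nabla\Phi(R_t)$. For small $\kappa$, this gives
\begin{equation}\label{neutral}
\partial_{\bar y_t}\Phi(L_t)=\partial_{\bar y_t}\Phi(R_t),\qquad
\partial_{y_t}\Phi(R_t)-\partial_{y_t}\Phi(L_t)\ge\gamma/2 .
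\end{equation}
Next, let $t\le u\le D$. Taylor's formula and Euler's identity $\Phi(r)=\langle\nabla\Phi(r),r\rangle$ give
\begin{align*}
G_{t,u}&:=\Phi(R_{t-1})-\Phi(R_{t-1}-L_u)-\Phi(L_u)\\
&\phantom{:}=\kappa^u\big(\langle\nabla\Phi(r),\sigma_ur-r\rangle+O(\kappa)\big)=\kappa^u\big(2\gamma+O(\kappa)\big).
\end{align*}
Fix $\kappa$ so small that (\ref{neutral}) holds, that $\Phi$ is smooth near each $L_t$ and $R_t$, and that
\begin{equation}\label{order}
G_{t,t}>0,\qquad G_{t,t}>G_{t,u}\quad(t<u\le D).
\end{equation}

\emph{The distribution.} Put $n=N/|R_0|$. Choose $w$ and $m$ as in (\ref{param}), with $q=\varepsilon n/\mu$. Each row has probability $\mu/N$, and each probe has probability $\varepsilon n/N$. The expected number of examples that are rows is at most $\varepsilon n$.

The \emph{exit level} of a name is the first $t$ such that $i_t$ removes it, or $D+1$ if there is none. By Lemma~2, the number of rows with a given label and exit level does not depend on the matrices. One probe exits at level $D$, and the other at level $D+1$.

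We can therefore assign probabilities to the ballast names $(\mathbf 1_t,y)$, independently of the matrices, so that the examples with exit level $t$ have expected count vector $nL_t$. These probabilities are nonnegative if $3\varepsilon\le\kappa^D$. All probabilities sum to one because $\sum_tL_t=R_0$. The schedule consists of $N$ independent names. It is independent of the matrices, and given the matrices the stream is i.i.d.

\emph{The order.} For large $N$, a given row occurs nowhere outside a given segment with probability at least $\frac12e^{-\mu(1-1/H)}$. For two distinct rows these events are negatively correlated, since $1-2\mu/N\le(1-\mu/N)^2$. The number of such rows among $\lambda$ rows thus has variance at most its mean. By Chebyshev's inequality, a matrix fails to be well placed with probability at most
\[
\frac{4e^{\mu(1-1/H)}}{\lambda}=800D\,(200\lambda D)^{-1/H}\le\frac1{100D}.
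\]
So the hypotheses of Lemma~3 hold.

\emph{A good event.} Fix the matrices, and consider the following properties.
\begin{itemize}
\item[(i)] Every row of every active matrix occurs. These rows occur at most $200\lambda D\mu$ times in total.
\item[(ii)] The number of examples with any given label and exit level is within $A\sqrt n$ of its mean. So is the number of copies of each ballast name and of each probe.
\item[(iii)] For every $t$, the numbers of examples of label $\bar y_t$ that any two variables of $V_t$ remove from $c_t$ differ by at most $\theta\sqrt n$.
\end{itemize}
By a union bound and Markov's inequality, (i) fails with probability at most $2\lambda De^{-\mu}+0.01=0.02$. The variances in (ii) sum to at most $2N$, so (ii) fails with probability at most $0.01$ for a large constant $A$.

For (iii), let $t$ be the $\ell$-th level of a block $b\le p$. Let $Y_e$ count the copies of rows of block $b+1$ in $c_t$ whose $\ell$-th address coordinate is $e$. Variable $j$ keeps $Y_{j\bmod w}$ of these copies and removes the rest. The $Y_e$ have equal means, and their variances sum to at most $\varepsilon n$. At level $D$, the two probe counts play the same role, with total variance at most $2\varepsilon n$. At idle levels there is nothing to check. Chebyshev's inequality and a union bound show that (iii) fails with probability at most $8D\varepsilon/\theta^2$. We will have chosen $\varepsilon$ so that this is at most $0.01$.

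Assume (i)--(iii), and suppose that the tree has reached $c_t$. We show that it splits on $i_t$.

\emph{The best variable lies in $V_t$.} For large $N$, (ii) implies that at most $4\varepsilon n$ examples are not ballast. The count vector of $c_t$ is $n(R_{t-1}+O(\varepsilon))$. A variable of $V_u$ with $u\ge t$ removes a count vector $n(L_u+O(\varepsilon))$. Any other variable removes at most $4\varepsilon n$ examples. By continuity of $\Phi$, the gains divided by $n$ are as close as we like to $G_{t,u}$ and to $0$, respectively, when $\varepsilon$ is small. By (\ref{order}), the best variable lies in $V_t$ and has positive gain. This settles the idle levels.

\emph{The best variable of $V_t$ is $i_t$.} Let $j\in V_t\setminus\{i_t\}$, where $t$ is not idle. Let $v^1$ and $v^0$ be the count vectors of the examples that $i_t$ removes and keeps. By (ii), they are $nL_t+O(\sqrt n)$ and $nR_t+O(\sqrt n)$. By Lemma~2, (i) and (iii), the corresponding vectors for $j$ are $v^1+\tau$ and $v^0-\tau$, where
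\[
\tau=-\alpha\,\mathbf e_{y_t}+\beta\,\mathbf e_{\bar y_t},\qquad
1\le\alpha\le200\lambda D\mu\le\theta\sqrt n,\qquad|\beta|\le\theta\sqrt n .
\]
Here $\mathbf e_y$ is the unit vector of label $y$.

The gradient of $\Phi$ is homogeneous of degree zero, and Lipschitz near $L_t$ and $R_t$. On the segments $[v^1,v^1+\tau]$ and $[v^0,v^0-\tau]$, it is therefore within $O(n^{-1/2})$ of $\nabla\Phi(L_t)$ and $\nabla\Phi(R_t)$, respectively. The implied constant depends neither on $\theta\le1$ nor on $\varepsilon$. By (\ref{neutral}),
\begin{align*}
\Gamma(c_t,i_t)-\Gamma(c_t,j)&=\Phi(v^1+\tau)-\Phi(v^1)+\Phi(v^0-\tau)-\Phi(v^0)\\
&=\langle\nabla\Phi(L_t)-\nabla\Phi(R_t),\tau\rangle+O(\theta)\ \ge\ \alpha\gamma/2-O(\theta).
\end{align*}
This is positive for a small constant $\theta$.

\emph{The bound.} By induction, the tree splits on $i_1,\dots,i_D$. By (ii), it predicts $0$ on $c_{D+1}$, and $y_D\ne0$ on the other child of $c_D$. So it predicts $0$ on $z_0$ exactly when the secret bit is $0$. Also by (ii), $z_0$ has more than $\nu N$ copies, where $\nu=\varepsilon/(2|R_0|)$.

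An algorithm that $\nu$-reproduces the tree thus finds the secret bit with probability at least $2/3-0.04>3/5$. Lemma~3 and (\ref{size}) give $S\ge c_0\min\{NM,M^k\}$.
\end{proof}

\subsection{Theorem 4}

\begin{proof}
There are at most $(2M+1)^D$ nodes of depth at most $D$. Hoeffding's inequality holds for sampling without replacement \cite{Hoef}. So a subsample of size $N_0=O(\zeta^{-2}D\log(2M))$ estimates every coordinate of every $n_c/N$ within $\zeta$, with probability at least $2/3$. If this size exceeds $N$, we store the whole dataset.

For each impurity, such errors change $\Phi(n_c/N)$ by $O(\zeta\log(2/\zeta))$. Take $\zeta$ to be a small constant times $\Delta/\log(2/\Delta)$. Then $|\hat\Gamma-\Gamma|\le\Delta N/8$ for all variables and all nodes of depth less than $D$.

On this event, rule (\ref{elim}) keeps every variable of largest gain whenever that gain exceeds $\Delta N$. Hence {\sc Look-Ahead} returns the greedy tree. The rule also keeps only contenders, so at most $2(2B)^k$ nodes are listed for each open node. The sets $\mathcal V_c$ are recomputed from the subsample when needed, and the algorithm gives up if one of them has more than $B$ elements. Adding the sizes of the subsample, the counters and the tree gives the upper bound.

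For the converse, take the datasets of Theorem~2 on $B$ variables, and add $M-B$ variables that are always $0$. The added variables have zero gain and never contend, so the width is at most $B$. The greedy tree is unchanged, and Theorem~2 gives the bound.
\end{proof}

\end{document}
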